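# Variable Projection Algorithms: Local Convergence Certifies Global Optimality in Spike Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variable Projection (VP) algorithm neglects a Hessian term that grows with the residual, and this is usually regarded as a defect. We show that in spike deconvolution it keeps the algorithm away from wrong answers. When $n$ real spikes are fitted to $N$ exact Fourier coefficients, the objective has at least $(1-o(1))N^n$ spurious local minimizers. Yet at every regular spurious stationary point the full-step iteration has a multiplier equal to $-2$, whatever the positions and amplitudes of the spikes. For arbitrary data, a stationary point whose Jacobian is nonsingular above the noise level attracts the iteration if and only if it is the global minimizer. A reversed Hessian correction extends this criterion to complex amplitudes and multiple snapshots. Finally, the forms of Kaufman and of Golub & Pereyra, which have the same local rates here, differ globally. For one source in $m$ dimensions, the first converges from almost every start, while the second succeeds with probability at most $(2/N)^m$.

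## 1 Introduction

A separable model is a linear combination of basis functions that depend on nonlinear parameters. Fitting it to data $y$ means solving
$$\min_{a,c}\ \tfrac12\|y-\Phi(a)c\|^2 .$$
The VP algorithm of Golub & Pereyra [1] substitutes $c=\Phi^\dagger y$ and minimizes the reduced function
$$R(a)=\tfrac12\|r\|^2,\qquad r=P^\perp y,\qquad P=\Phi\Phi^\dagger,\qquad P^\perp=I-P.$$
The Jacobian of $r$ is $A+B$, where
$$Ad=-P^\perp\Phi'[d]\,c,\qquad Bd=-(\Phi^\dagger)^\top\Phi'[d]^\top r .$$
Kaufman [2] drops $B$. Since $A$ and $B$ have orthogonal ranges, the two forms of the algorithm are
$$a_+=a-\beta H^{-1}\nabla R(a),\qquad H=H_{\rm GP}=A^\top A+B^\top B\quad\text{or}\quad H=H_{\rm Kau}=A^\top A. \tag{1}$$
The choice $\beta=1$ is the *full step*. At a stationary point, the *multipliers* of (1) are the eigenvalues of $I-\beta H^{-1}\nabla^2R$.

Ruhe & Wedin [3] compared the asymptotic rates of these forms. Chen et al. [4], our starting point, bounded their local errors and concluded that they converge at similar rates. For large residuals they proposed VPLR, which adds a secant approximation of the neglected term $\nabla^2R-H$, as is done in [5] for general least squares. These analyses describe the iteration near a given minimizer. They leave open which minimizers it selects. Bock et al. [6] observed that full-step Gauss–Newton is attracted only by minimizers that remain minimizers when the residual is reflected. In general, spurious minimizers can have this property too.

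We study this selection problem for spike deconvolution [7]. Let
$$D(t)=\frac{\sin(Nt/2)}{\sin(t/2)},\qquad \Phi(a)c=\sum_{j=1}^n c_jD(\cdot-a_j),\qquad y=y^*+\xi,\qquad y^*=\sum_{k=1}^n\mu_kD(\cdot-b_k), \tag{2}$$
where $N\ge 2n$ and $c_j,\mu_k\in\mathbb R^s$. We call the $a_j$ *nodes* and the $b_k$ *sources*. The case $s=1$ is the recovery of real spikes from $N$ Fourier coefficients. The case $s=2$ is the fitting of complex sinusoids to $N$ equispaced samples, and $s=2L$ covers $L$ snapshots.

The existing guarantees for local descent on this problem [8, 9], including the recent one for VP [10], assume separated sources and a start within $O(1/N)$ of them. The theory for general separable models in [11] is also local. To our knowledge, no earlier result constrains the limit of the classical iteration from an arbitrary start. Our contributions are as follows.

- For exact data and $s=1$, every regular spurious stationary point has the multiplier $1-3\beta$ (Theorem 1). No condition on separation, signs or dynamic range is needed.
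- For arbitrary data, local convergence is equivalent to global optimality among the stationary points that rise above the noise (Theorem 2). The same theorem gives a test for global optimality for every $s$.
- The two classical forms are globally different (Theorems 3 and 4). For one source, their success probabilities differ by a factor exponential in the dimension.
- Adding more than a quarter of the neglected term turns the spurious minimizers into attractors. For $s\ge2$, a correction of the opposite sign makes them unstable (Corollaries 2 and 3).

Section 2 contains the stability analysis and the comparison of the two forms. Section 3 treats Hessian corrections, Section 4 gives examples, and Section 5 states what remains open.

## 2 Stability Analysis of the Variable Projection Algorithm

Let $\mathcal T_N$ be the $N$-dimensional space of real functions $\sum_k u_ke^{ikt}$, where $k$ runs from $-(N-1)/2$ to $(N-1)/2$ in unit steps. The data lie in $\mathcal H=\mathcal T_N^s$, with inner product $\frac1{2\pi}\int_0^{2\pi}u\cdot v$. The kernel $D$ reproduces point values, so $\Phi^\top u=(u(a_j))_j$. Nodes are always distinct modulo $2\pi$, and so are sources. Some amplitudes $\mu_k$ may vanish unless stated otherwise.

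Write $\hat y=Py$ and $z_d=\Phi'[d]c$. Then
$$\langle z_d,u\rangle=\sum_jd_j\,c_j\cdot u'(a_j),\qquad \nabla R=A^\top r=\big(-c_j\cdot r'(a_j)\big)_j .$$
The range of $P^\perp$ is $\mathcal N=\{v\in\mathcal H: v(a_j)=0\text{ for all }j\}$. Define
$$\omega_a(t)=\prod_j\sin\frac{t-a_j}2,\qquad \kappa_j(t)=\frac12\cot\frac{t-a_j}2,\qquad \kappa_d=\sum_jd_j\kappa_j .$$
Dividing out zeros gives $\mathcal N=\omega_a\mathcal T_{N-n}^s$.

A point is *regular* if $A$ has full column rank. A stationary point is *spurious* if it is not a global minimizer.

We measure noise by its correlation with a few shifted kernels. Let $\|u\|_\sharp$ be the supremum of $|\langle u,w\rangle|$ over unit vectors $w$ that are combinations of at most $3n$ shifts of $D$. This is a seminorm, and $\|u\|_\sharp\le\|u\|$. By continuity, limits of such combinations may also be used as $w$.

### 2.1 Stationary points for exact data

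The analysis rests on two lemmas.

**Lemma 1.** *Let $v\in\mathcal N$, $d,e\in\mathbb R^n$ and $\tau\in\mathbb R$.*

*(a) $\kappa_dv\in\mathcal H$ and $\|\kappa_dv\|\le N\|d\|_1\|v\|$.*

*(b) $\langle Ad,v\rangle=-\langle\hat y,\kappa_dv\rangle$ and $Bd=-P(\kappa_dr)$.*

*(c) For $w=(\tau-\kappa_d)Ae$ and every $u\in\mathcal H$, $|\langle u,w\rangle|\le\|u\|_\sharp\|w\|$.*

*Proof.* (a) The function $v/\sin((t-a_j)/2)$ lies in $\mathcal T_{N-1}^s$, so $\kappa_jv\in\mathcal H$. We have $|\kappa_j(t)|\le1/\operatorname{dist}(t,a_j)$. Hardy's inequality on each side of $a_j$ therefore gives $\|\kappa_jv\|\le2\|v'\|\le N\|v\|$.

(b) Since $\kappa_j(t)=(t-a_j)^{-1}+O(t-a_j)$,
$$(\kappa_dv)(a_j)=d_jv'(a_j),\qquad (\kappa_dv)'(a_j)=\tfrac12d_jv''(a_j)+v'(a_j)\sum_{i\ne j}d_i\kappa_i(a_j). \tag{3}$$
The first formula gives $\langle\hat y,\kappa_dv\rangle=\langle z_d,v\rangle=-\langle Ad,v\rangle$. It also gives $\Phi'[d]^\top r=\Phi^\top(\kappa_dr)$, which is the claim about $B$.

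(c) Suppose $h\in\mathcal H$ has a triple zero at every node. Then $(\tau-\kappa_d)h$ has double zeros there, so $\langle w,h\rangle=\langle Ae,(\tau-\kappa_d)h\rangle=0$. Thus $w$ is a combination of $D,D',D''$ centered at the nodes. This is a limit of combinations of $3n$ shifts. ∎

**Lemma 2.** *There is a nonzero pair $(\delta_0,\delta)\in\mathbb R\times\mathbb R^n$ such that $\chi:=\omega_b/\omega_a=\delta_0-\kappa_\delta$, and $\delta=0$ only if the nodes are the sources. Moreover,*
$$\langle A\delta,v\rangle=\langle\hat y-y^*,\chi v\rangle\qquad(v\in\mathcal N). \tag{4}$$
*At a stationary point, for every $d$,*
$$d^\top\nabla^2R\,d=\|Ad\|^2-\|Bd\|^2+2\langle r,\kappa_dAd\rangle, \tag{5}$$
*and in the direction $\delta$,*
$$\delta^\top\nabla^2R\,\delta=3\|A\delta\|^2-\|B\delta\|^2-2\langle\xi,\chi A\delta\rangle. \tag{6}$$

*Proof.* Evaluation at the nodes shows that $\omega_a,\kappa_1\omega_a,\dots,\kappa_n\omega_a$ are independent. They form a basis of $\mathcal T_{n+1}$, and expanding $\omega_b$ in this basis gives $(\delta_0,\delta)$.

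For $v\in\mathcal N$, the function $\chi v$ vanishes at the sources, so $\langle y^*,\chi v\rangle=0$. Also $\langle\hat y,v\rangle=0$, so Lemma 1(b) gives $\langle\hat y,\chi v\rangle=\langle A\delta,v\rangle$. This proves (4).

The left side of (5) is the minimum, over variations of $c$, of the second variation of the joint objective. If the variation of $c$ changes $\Phi c$ by $w$, then by (3) this second variation is
$$\|w+z_d\|^2-2\langle w,\kappa_dr\rangle-\sum_jd_j^2\,c_j\cdot r''(a_j).$$
Stationarity means that $c_j\cdot r'(a_j)=0$ for every $j$. By (3), the last sum then equals $2\langle z_d,\kappa_dr\rangle$. Write $w+z_d=\tilde w-Ad$, where $\tilde w$ ranges over the range of $\Phi$. The second variation becomes
$$\|\tilde w\|^2+2\langle\tilde w,Bd\rangle+\|Ad\|^2+2\langle Ad,\kappa_dr\rangle .$$
Minimizing over $\tilde w$ gives (5).

Finally, take $v=A\delta$ in (4). Since $\hat y-y^*=\xi-r$ and $\langle r,A\delta\rangle=0$, we get
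$$\langle r,\kappa_\delta A\delta\rangle=\|A\delta\|^2-\langle\xi,\chi A\delta\rangle .$$
Substituting this into (5) gives (6). ∎

Equation (4) is a form of Prony's annihilation relation. Söderström & Stoica [12] used related equations to exclude spurious stationary points in output-error identification. Here such points exist, and the new step is to read their curvature from that relation. Note that (4) and (6) remain valid if $\chi,\delta_0,\delta$ are multiplied by a common constant.

**Theorem 1.** *Let $s=1$ and $\xi=0$. At every regular stationary point with $r\ne0$, the matrices $H_{\rm GP}$ and $H_{\rm Kau}$ have a common value $H$, the vector $\delta$ is nonzero, and*
$$\nabla^2R\,\delta=3H\delta .$$
*Hence both forms of (1) have the multiplier $1-3\beta$, which equals $-2$ for the full step.*

*Proof.* Regularity forces $c_j\neq0$, so stationarity gives $r'(a_j)=0$ for every $j$. Therefore $B=0$, and $\kappa_er\in\mathcal N$ for all $e$. By (3),
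$$\langle r,\kappa_eAd\rangle=\langle\kappa_er,Ad\rangle=-\tfrac12\sum_jd_je_jc_jr''(a_j).$$
This bilinear form is symmetric. By (5) it equals $\frac12e^\top Td$, where
$$T:=\nabla^2R-H=-\operatorname{diag}\big(c_jr''(a_j)\big).$$
Now take $v=Ad$ in (4). Since $\hat y-y^*=-r$ and $\langle r,Ad\rangle=0$,
$$\delta^\top Hd=\langle r,\kappa_\delta Ad\rangle=\tfrac12\delta^\top Td\qquad\text{for all }d.$$
Thus $T\delta=2H\delta$. If $\delta$ were zero, the nodes would be the sources and $r$ would vanish. ∎

*Remark 1.* The theorem covers every spurious local minimizer. Indeed, if $c_j=0$, moving $a_j$ to $t$ lowers $R$ by at least $r(t)^2/(2N)$. Local minimality then forces $r$ to vanish near $a_j$, hence identically. If all $c_j\ne0$, Hermite interpolation and $N\ge2n$ show that the point is regular.

*Remark 2.* The eigenvector points at the solution: the sources are the zeros of $\omega_a(\delta_0-\kappa_\delta)$. The proofs of Lemma 2 and Theorem 1 also apply to the basis function $(p_0(a),\dots,p_{N-1}(a))$, where the $p_k$ are the orthonormal polynomials of any measure. One takes $\kappa_j=1/(t-a_j)$ and $\omega_a=\prod_j(t-a_j)$.

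### 2.2 Stationary points for arbitrary data

Let $\epsilon=\|\xi\|_\sharp$, and let $\sigma_A$ be the least singular value of $A$. Call a point *significant* if
$$\sigma_A>20\sqrt n\,N\epsilon. \tag{7}$$
For exact data this just says that the point is regular. For arbitrary data, any decomposition (2) may be used, so $\epsilon$ can be taken no larger than the residual norm of any $n$-spike fit. The residual at the point being tested does not enter (7).

**Theorem 2.** *For a significant stationary point $a$, the following are equivalent:*

*(i) $a$ is a global minimizer of $R$;*

*(ii) $\nabla^2R(a)\preceq3H_{\rm Kau}(a)-H_{\rm GP}(a)$.*

*If $s=1$, they are also equivalent to:*

*(iii) $a$ is an asymptotically stable fixed point of the full-step iteration (1), in either form.*

*When these conditions hold, $a$ is the only global minimizer up to the order of the nodes, $\|\hat y-y^*\|\le2\epsilon$, and every source lies within $3\sqrt n\,\epsilon/\sigma_A$ of a node. For $s=1$, all multipliers lie in $[-0.3,0.3]$ if (i) holds, and some multiplier is less than $-1$ otherwise.*

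*Proof.* Put $\lambda=\sigma_A/(\sqrt nN)$, so that $\lambda>20\epsilon$. Lemma 1(a) gives
$$\|\kappa_dv\|\le\lambda^{-1}\|Ad\|\,\|v\|\qquad(v\in\mathcal N). \tag{8}$$
The right side of (ii) equals $2A^\top A-B^\top B$.

*Step 1: (ii) implies $\|r\|_\sharp<\lambda/4$.* By (ii), (6), Lemma 1(c) and (8),
$$\|A\delta\|^2\le2\langle\xi,\chi A\delta\rangle\le2\epsilon\big(|\delta_0|+\|A\delta\|/\lambda\big)\|A\delta\| .$$
Hence $\|A\delta\|\le\frac{20}9\epsilon|\delta_0|$. In particular $\delta_0\neq0$, since otherwise $\delta$ would vanish too. Rescale so that $\delta_0=1$. Then
$$\|A\delta\|\le\tfrac{20}9\epsilon,\qquad \|\kappa_\delta v\|\le\tfrac19\|v\|\quad(v\in\mathcal N). \tag{9}$$
Let $w=\hat y-y^*$. We have $Pw=P\xi$, so $\|Pw\|\le\epsilon$. Taking $v=P^\perp w$ in (4) gives $\|P^\perp w\|\le\|A\delta\|+\|w\|/9$. Together these give $\|w\|\le\frac{29}8\epsilon$. Since $r=\xi-w$, we obtain $\|r\|_\sharp\le5\epsilon<\lambda/4$.

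*Step 2: if $\eta:=\|r\|_\sharp<\lambda/4$, then $a$ is the unique global minimizer.* Suppose $R(a')\le R(a)$. Let $\hat y'$ be the fit at $a'$, and now put $w=\hat y-\hat y'$. Then
$$R(a')-R(a)=\tfrac12\|w\|^2+\langle r,w\rangle\le0, \tag{10}$$
so $\|w\|\le2\eta<\lambda/2$.

Apply Lemma 2 with $a'$ and $\hat y'$ in place of $b$ and $y^*$, and call the resulting pair $(\gamma_0,\gamma)$. Equation (4) reads
$$\langle A\gamma,v\rangle=\langle w,(\gamma_0-\kappa_\gamma)v\rangle\qquad(v\in\mathcal N). \tag{11}$$
Taking $v=A\gamma$ and using (8) gives $\|A\gamma\|\le2\|w\||\gamma_0|$. As before, we may rescale so that $\gamma_0=1$.

Let $\tilde r$ be the projection of $r$ onto the span of the shifts of $D$ to $a$ and $a'$ and the shifts of $D'$ to $a$. This span contains $w$, $A\gamma$ and the range of $\Phi$. Therefore
$$\tilde r\in\mathcal N,\qquad\|\tilde r\|\le\eta,\qquad\langle A\gamma,\tilde r\rangle=0,\qquad\langle w,\tilde r\rangle=\langle w,r\rangle .$$
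Taking $v=\tilde r$ in (11) yields
$$|\langle w,r\rangle|=|\langle w,\kappa_\gamma\tilde r\rangle|\le\frac{2\eta}\lambda\|w\|^2 .$$
Since $2\eta/\lambda<\frac12$, (10) forces $w=0$. Then $\gamma=0$, so $a'$ is a permutation of $a$.

*Step 3: (i) implies (ii).* For $w=\hat y-y^*$, global optimality gives $\|\xi-w\|\le\|\xi\|$. Hence $\|w\|\le2\epsilon$ and $\|r\|_\sharp\le3\epsilon$. By (5), Lemma 1(c) and (8),
$$\big|d^\top\nabla^2R\,d-\|Ad\|^2+\|Bd\|^2\big|\le\frac{6\epsilon}\lambda\|Ad\|^2\le0.3\,\|Ad\|^2, \tag{12}$$
and (ii) follows.

*Step 4: the remaining claims.* If $s=1$, then $B=0$ as in Theorem 1. When (i) holds, (12) places the multipliers in $[-0.3,0.3]$. When (i) fails, so does (ii). Then $H^{-1}\nabla^2R$ has an eigenvalue greater than $2$, and the fixed point is unstable.

Finally, assume (ii) and use the normalization of Step 1. A source $b_k$ that is not a node satisfies $\kappa_\delta(b_k)=1$. Its distance to the nearest node is therefore at most $\|\delta\|_1\le\sqrt n\,\|A\delta\|/\sigma_A$, and (9) completes the proof. ∎

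*Remark 3.* The theorem allows large residuals. If $\xi$ has independent $N(0,\sigma^2)$ coordinates, then $\|\xi\|\approx\sigma\sqrt{sN}$, whereas with probability at least $1-1/N$,
$$\epsilon\le C\sigma\sqrt{n(s+\log N)}$$
for an absolute constant $C$.

This is immediate if $3n\ge N$. Otherwise, Lemma 1(a,b), applied to $3n$ nodes, shows that $P$ is $N$-Lipschitz in each node. So $N^{9n}$ configurations approximate every such projector to within $2\pi/N$. A union bound over $\chi^2$ variables with $3ns$ degrees of freedom gives the estimate.

For well-separated nodes, $\sigma_A\approx N^{3/2}\min_j|c_j|/\sqrt{12}$. For fixed $n$ and $s$, condition (7) then only asks that the fitted amplitudes exceed a constant times $\sigma\sqrt{\log N/N}$.

**Corollary 1.** *Let $s=1$, and use either form of (1) with $\beta=1$. The starts from which the iteration converges to a significant point other than the global minimizer form a set of measure zero. For exact data, the same holds for every $\beta>2/3$.*

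*Proof.* We adapt the usual argument for avoiding unstable fixed points [13] to a map that need not be invertible. Let $G$ be the iteration map. A limit of the stated kind is stationary, and by Theorems 1 and 2 it has a multiplier of modulus greater than one.

At this point, $G'$ is self-adjoint for the inner product defined by $H$. Split $\mathbb R^n$ into invariant subspaces $E_u\neq\{0\}$ and $E_s$. Here $G'$ expands $E_u$ by at least $1+2\eta$, for some $\eta>0$, and does not expand $E_s$. Use the maximum of the two component norms. On a small closed ball, $G$ minus its linearization is $\eta$-Lipschitz.

If the $E_u$-component dominates the difference of two points in the ball, it grows by at least $1+\eta$ and still dominates after one step. Hence each translate of $E_u$ contains at most one point whose orbit stays in the ball. These points form a closed null set. Countably many such balls cover all the limits in question.

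It remains to show that preimages of null sets are null. Write $G(a)=a+p(a)/q(a)$, with trigonometric polynomials of period $4\pi$. For generic $u\in\mathbb R^n$ and large $\tau$, one monomial dominates $q$ on $\mathbb R^n+i\tau u$. On that set $p/q$ is smooth and periodic. Every minor of the Jacobian of a periodic map has mean zero, so $\det G'$ has mean one there. Thus $\det G'$ is a nonzero quotient of trigonometric polynomials, and $G$ is a local diffeomorphism almost everywhere. ∎

### 2.3 Comparison of the two forms of the VP algorithm

For $s=1$, the two forms have the same multipliers at every regular stationary point. They behave differently once they have been repelled.

**Theorem 3.** *Let $s=1$ and $\xi=0$. Fix $n$ sources with nonzero amplitudes, let $N\to\infty$, and draw $a^0$ uniformly from $[0,2\pi)^n$. With probability tending to one, $a^0$ lies in a cube $Q$ of side $2\pi/N$ with the following properties.*

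*(a) $Q$ contains a nondegenerate spurious local minimizer $\bar a$, at which all eigenvalues of $H^{-1}\nabla^2R$ are $3+o(1)$.*

*(b) The Golub–Pereyra iteration never leaves $Q$, for any step lengths in $(0,1]$.*

*(c) The full-step Kaufman iteration cannot remain in $Q$ unless $a^0=\bar a$.*

*In particular, $R$ has at least $(1-o(1))N^n$ spurious local minimizers.*

*Proof.* We have
$$y(t)=\operatorname{Im}\big(e^{iNt/2}E(t)\big),\qquad E(t)=\sum_k\frac{\mu_ke^{-iNb_k/2}}{\sin((t-b_k)/2)} .$$
It suffices to argue along subsequences on which the factors $e^{-iNb_k/2}$ converge. The limit of $E$ has finitely many zeros in $[0,2\pi]$. Discarding an event of arbitrarily small probability, we assume that the initial nodes are bounded away from these zeros, from the sources and from each other.

Use the coordinates $\vartheta_j=Na_j/2+\arg E(a_j^0)$, and put $\rho_j=|E(a^0_j)|$. The function $Nt/2+\arg E(t)$ has derivative $N/2+O(1)$ on the retained set. So the initial values of the $\vartheta_j$ are asymptotically uniform modulo $\pi$. Let $Q$ be the cube around $a^0$ in which each $\vartheta_j$ lies between consecutive multiples of $\pi$. We take these multiples to be $0$ and $\pi$, changing the sign of $\rho_j$ if necessary.

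Let $\psi_j=D(\cdot-a_j)/\sqrt N$, and let $\dot\psi_j$ be its derivative in $\vartheta_j$. The following estimates hold on $Q$ with error $O(1/N)$, and may be differentiated in $\vartheta$. The vectors $\psi_j,\dot\psi_j$ are mutually orthogonal, with squared norms $1$ and $\frac13$, and
$$\sqrt N\langle y,\psi_j\rangle\approx\rho_j\sin\vartheta_j,\qquad\sqrt N\langle y,\dot\psi_j\rangle\approx\rho_j\cos\vartheta_j .$$
Consequently,
$$NR\approx\tfrac N2\|y\|^2-\tfrac12\sum_j\rho_j^2\sin^2\vartheta_j,\quad NA^\top A\approx\tfrac13\operatorname{diag}(\rho_j^2\sin^2\vartheta_j),\quad NB^\top B\approx\operatorname{diag}(\rho_j^2\cos^2\vartheta_j). \tag{13}$$

(a) By (13), there is a nondegenerate minimizer with $\vartheta_j=\pi/2+o(1)$, and the eigenvalues there are as stated. It is spurious because $\|y\|^2$ has order $N$, so $R>0$ on $Q$. Cubes of side $(2\pi+o(1))/N$ centered at these minimizers cover all but a fraction $o(1)$ of the starts, which gives the count.

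(b) The matrix $NH_{\rm GP}$ is uniformly invertible on $Q$. The full step in coordinate $j$ is $h(\vartheta_j)+O(1/N)$, where
$$h(\vartheta)=\frac{3\sin\vartheta\cos\vartheta}{\sin^2\vartheta+3\cos^2\vartheta}.$$
On $(0,\pi)$, the function $h$ points toward $\pi/2$, and $|h|\le\sqrt3/2$. For small $\eta>0$, the limiting map therefore sends $[\eta,\pi-\eta]^n$ into its interior. This box is invariant for large $N$, and by convexity it is also invariant under shorter steps. It contains $a^0$ with probability $1-O(\eta)-o(1)$.

(c) Kaufman's step in coordinate $j$ is a quotient of two regression coefficients. The numerator is the coefficient of $\dot\psi_j$ when $y$ is regressed on all the $\psi_i,\dot\psi_i$. The denominator is the coefficient of $\psi_j$ when $y$ is regressed on the $\psi_i$. The step therefore equals
$$\frac{3\cos\vartheta_j+O(1/N)}{\sin\vartheta_j+O(1/N)} .$$
An orbit that stays in $Q$ has steps of at most $\pi$, so it stays in the convex box where every $\sin\vartheta_j\ge\frac12$. On that box the iteration has derivative $\operatorname{diag}(1-3\csc^2\vartheta_j)+o(1)$. It multiplies distances from the fixed point $\bar a$ by at least $\frac32$, so the orbit must start at $\bar a$. ∎

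For a single source we can follow Kaufman's iteration to the end, in any dimension.

**Theorem 4.** *Let $N\ge3$. Fit one basis function $\prod_{i=1}^mD(t_i-a_i)$ to the data $y=\mu\prod_{i=1}^mD(t_i-b_i)$, where $\mu\ne0$. Then $R$ has $(N-1)^m$ local minimizers, of which only $b$ is global. Draw the start uniformly from $[0,2\pi)^m$.*

*(a) The full-step Kaufman iteration converges to $b$ with probability one, and does so cubically. It enters the box $\|a-b\|_\infty<2\pi/N$ for good after an expected $O(N^2\log 2m)$ steps.*

*(b) The Golub–Pereyra iteration, with any step lengths in $(0,1]$, converges to $b$ with probability at most $(2/N)^m$.*

*Proof.* Put $x=a-b$ modulo $2\pi$, $g=(N^2-1)/12$, $\ell=D'/D$ and $S=-\ell'$. The zeros $z_k=2\pi k/N$, $1\le k<N$, cut the circle into $N-1$ *lobes*. The product formula for $D$, its closed form and the differential equation $D''+\cot(x/2)D'+3gD=0$ give, respectively,
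$$S=\frac14\sum_k\csc^2\frac{x-z_k}2=\frac{N^2}4\csc^2\frac{Nx}2-\frac14\csc^2\frac x2=3g+\ell\cot\frac x2+\ell^2. \tag{14}$$
Also $S(0)=g$. Since $S>0$, each product of lobes contains exactly one local minimizer of $R$.

The basis function and its partial derivatives are mutually orthogonal. Each derivative has $g$ times the squared norm of the function. With $\boldsymbol\ell=(\ell(x_i))_i$, we find, up to a common factor,
$$-\nabla R=\boldsymbol\ell,\qquad H_{\rm Kau}=gI,\qquad H_{\rm GP}=gI+\boldsymbol\ell\boldsymbol\ell^\top .$$

(b) The full step is $\boldsymbol\ell/(g+\|\boldsymbol\ell\|^2)$. Each coordinate moves toward the peak of its lobe by at most $1/(2\sqrt g)$. At a peak, (14) gives $S\le3g$, while $S\ge\operatorname{dist}(x,z_k)^{-2}$ everywhere. Each peak is thus at least $1/\sqrt{3g}$ from the ends of its lobe, so no coordinate ever changes lobe. The main lobe, which contains $0$, has probability $2/N$.

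(a) Each coordinate follows the map $G(x)=x+\ell(x)/g$, for which $-G'=S/g-1$. We use Rényi's bounded-distortion method [14].

*The basin.* On the main lobe, $-G'$ is even and strictly convex, vanishes at $0$, and tends to infinity at the ends. Hence $G$ is odd, and there is a unique $x_0\in(0,2\pi/N)$ with $G(x_0)=-x_0$. On $\mathcal B=(-x_0,x_0)$ we have $|G(x)|<|x|$ for $x\neq0$. Orbits in $\mathcal B$ therefore tend to $0$, cubically because $G'(0)=G''(0)=0$.

By convexity, $x_0=\int_0^{x_0}(-G')\le\frac12x_0(-G'(x_0))$, so $S(x_0)\ge3g$. Since $S(\pi/N)<3g$, it follows that $x_0>\pi/N$.

*Expansion outside the basin.* Let $X=[x_0,2\pi-x_0]$. Outside the main lobe, (14) and $\sin(\pi/N)\ge3\sqrt3/(2N)$ give $S\ge\frac{23}9g$. Thus $S\ge\frac52g$ throughout $X$. The first expression in (14) also gives $|S'|\le2S^{3/2}$. It follows that
$$G'\le-\tfrac32,\qquad |G''|\le2N\,G'^2\qquad\text{on }X\setminus\{z_k\}. \tag{15}$$
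Each component of $X\setminus\{z_k\}$ is mapped monotonically onto $\mathbb R$, $(-\infty,-x_0]$ or $[2\pi+x_0,\infty)$. These images are unions of complete translates of $X$ and $\mathcal B$. So every inverse branch $\psi$ of $G$ from $X$ into $X$ is defined on all of $X$.

*Loss of mass.* Let $f_k$ be the density on $X$ of the $k$th iterate. Then $f_0$ is constant and
$$f_{k+1}=\sum_\psi(f_k\circ\psi)\,|\psi'| .$$
If $\log f_k$ is $L$-Lipschitz, (15) shows that $\log f_{k+1}$ is $(\frac23L+2N)$-Lipschitz. Hence every $\log f_k$ is $6N$-Lipschitz. On each component, whose length is at most $2\pi/N$, the density $f_k$ varies by at most an absolute factor.

Each component contains an interval that is mapped onto a translate of $\mathcal B$ with $|G(x)-x|\le5\pi$. On that interval, the last expression in (14) gives $|G'|=O(N^2)$, because $x_0>\pi/N$. The interval therefore has length at least a constant times $N^{-3}$.

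Consequently a fraction at least $c/N^2$ of the remaining mass enters $\mathcal B$ at each step, where $c>0$ is absolute. The probability that some coordinate is outside $\mathcal B$ after $k$ steps is at most $m(1-c/N^2)^k$. This proves (a). ∎

## 3 Hessian Corrections for Problems with Large Residual

Theorem 1 identifies the cost of restoring the neglected term $T=\nabla^2R-H$. Consider the iteration
$$a_+=a-\beta(H+\theta T)^{-1}\nabla R,\qquad0\le\theta\le1. \tag{16}$$
Classical VP has $\theta=0$. Newton's method has $\theta=1$, and this is the value that the secant corrections of [4, 5] aim for.

**Corollary 2.** *Let $s=1$ and $\xi=0$. If $3\beta>2+4\theta$, every regular spurious stationary point at which (16) is defined is unstable. If $0<3\beta<2+4\theta$, the $(1-o(1))N^n$ spurious minimizers of Theorem 3 are attracting for large $N$.*

*Proof.* Since $T\delta=2H\delta$, the multiplier along $\delta$ is $1-3\beta/(1+2\theta)$. At the minimizers of Theorem 3(a), all multipliers tend to this number. It is less than $-1$ in the first case and lies in $(-1,1)$ in the second. ∎

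Thus steps shorter than $2/3$ destroy the protection, and so does restoring more than a quarter of $T$ in a full step. At a significant global minimizer little is gained by such a correction, since the multipliers are already at most $0.3$ in modulus.

For $s\ge2$, the matrix $B$ need not vanish at stationary points, and both classical forms can have spurious attractors (Section 4.2). Condition (ii) of Theorem 2 suggests the matrix
$$M=\tfrac12(3H_{\rm Kau}-H_{\rm GP})=A^\top A-\tfrac12B^\top B .$$
It uses only the first derivatives that the Golub–Pereyra form already computes, but it subtracts their second term.

**Algorithm 1 (VP with reversed correction).**

1. Solve the linear problem for $c$, and form $r$, $A$ and $B$.
2. Replace $a$ by $a-M^{-1}A^\top r$.
3. Repeat until the step is negligible.
4. Accept the limit if it satisfies (7) and condition (ii) of Theorem 2.

**Corollary 3.** *Let $s$ be arbitrary, and let $a$ be a significant local minimizer with $\nabla^2R\succ0$ and $M$ invertible. Then $a$ is asymptotically stable for Algorithm 1 if and only if it is the global minimizer.*

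*Proof.* The matrix $(\nabla^2R)^{-1}M$ has real nonzero eigenvalues $\nu$, and the multipliers are $1-1/\nu$. At the global minimizer, (12) gives $\nabla^2R\prec2M$. So every $\nu>\frac12$, and all multipliers lie in $(-1,1)$. At any other minimizer, (ii) fails and some $\nu<\frac12$. Its multiplier is less than $-1$ if $\nu>0$, and greater than $1$ if $\nu<0$. ∎

Because $M$ can be indefinite, this corollary does not exclude saddle points as limits. Step 4 rejects them by Theorem 2.

## 4 Examples

The following examples are worked out analytically.

### 4.1 Two real spikes

Let $N=5$. Place unit sources at $\pm\arccos(-9\sqrt2/16)$ and nodes at $\pm\pi/4$. Then
$$c_1=c_2=-\tfrac1{16},\qquad r(t)=\tfrac{17}8\big(\cos t-\tfrac1{\sqrt2}\big)^2 .$$
The residual has double zeros at the nodes, and $T=\frac{17}{128}I$. The point is therefore a strict spurious local minimizer. By symmetry, $d=(1,-1)$ is an eigenvector of $H$, and $d^\top Hd=\frac{17}{128}$. Since $d^\top Td=\frac{17}{64}$, the multiplier is $-2$, as Theorem 1 requires.

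### 4.2 Complex amplitudes

Let $s=n=2$, let $N$ be odd, and take $y=(D(t),D(t-\pi))$. With $\vartheta=Nt/2$,
$$|y(t)|^2=p\sin^2\vartheta+q\cos^2\vartheta,\qquad p=\csc^2(t/2),\quad q=\sec^2(t/2).$$
Fix two distinct points of $(\pi/3,\pi/2)$. At both we have $\frac13<q/p<1$. The computation behind (13) gives a spurious minimizer within $O(1/N)$ of this pair, at which
$$N\nabla^2R\to\operatorname{diag}(p_j-q_j),\qquad NA^\top A\to\operatorname{diag}(p_j/3),\qquad NB^\top B\to\operatorname{diag}(q_j).$$
Since $0<p_j-q_j<2p_j/3$, it attracts both classical forms for large $N$. The reversed correction is therefore needed in Corollary 3.

### 4.3 The noise threshold

Let $s=n=1$, $y^*=D$ and $\xi=\tau D(\cdot-\pi)$, with $0<\tau<1$. For large $N$ there is a spurious minimizer near $\pi$ whose multiplier tends to zero. At that point $\sigma_A=(1+o(1))N\epsilon/\sqrt{12}$. For $n=1$, the threshold (7) is thus optimal up to its numerical constant.

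## 5 Conclusions

In real spike deconvolution, the term that VP neglects makes every significant spurious stationary point unstable. Stable convergence of the full-step iteration to a significant point therefore certifies global optimality, although the objective has at least $(1-o(1))N^n$ spurious local minimizers. For complex amplitudes and multiple snapshots, the certificate is the inequality $\nabla^2R\preceq3H_{\rm Kau}-H_{\rm GP}$. Kaufman's simplification also changes the global behavior: it lets the iteration leave cells that confine the Golub–Pereyra form forever.

The results have limits. They use the flat spectrum of the kernel $D$, and they say nothing about limit points with coalescing nodes or points that violate (7). They describe the classical algorithms, and we claim no speed advantage over algebraic methods such as Prony's. For $n\ge2$, we have shown that Kaufman's iteration almost never converges to a significant spurious point, but not that it converges. Whether Theorem 4(a) extends to several sources is open.
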